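# Lack of Codebook Knowledge Can Reduce the Sum-Capacity of a $K$-user Gaussian Interference Channel by a Factor of $K/\mathrm{polylog}\,K$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-user Gaussian interference channel, receivers that do not know the interfering codebook lose at most a constant number of bits. This paper shows that in large networks they can lose almost everything. We use the standard oblivious model, in which a codeword from an unknown codebook is memoryless given a time-sharing sequence, and we allow arbitrary input distributions and power control.

For every fixed SNR and every $K$, we show that there is a real single-antenna $K$-user channel with the following property. If each receiver may know $\kappa$ interfering codebooks, chosen optimally, then the sum-capacity equals $\kappa+1$ up to factors polylogarithmic in $K$, for all $0\le\kappa\le K-1$. Every cross gain of this channel is $1/3$ or $2/3$ of the direct gain. The worst-case ratio between the classical and the oblivious sum-capacity is therefore $K$, up to polylogarithmic factors.

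For every fixed SNR and $\epsilon>0$, there are also channels of the same form whose sum-capacity is linear in $K$ with full codebook knowledge and $O(K^\epsilon)$ without it. Finally, on a suitable partially connected topology, a loss by a factor of $K/\mathrm{polylog}\,K$ occurs with high probability when the cross gains are drawn uniformly between $1/3$ and $2/3$ of the direct gain.

## I. Introduction

Capacity results for networks normally treat all codebooks as public. In a large ad-hoc network this is a heavy requirement, since each of $K$ receivers must keep track of $K-1$ codebooks besides its own. It is natural to ask what this knowledge buys.

Sanderovich, Shamai, Steinberg and Kramer [1] modeled an *oblivious* node by withholding from it the random index of a codebook, so that the codewords look memoryless. Simeone, Erkip and Shamai [2] added time sharing. Motivated in part by large networks, Dytso, Tuninetti and Devroye [3] studied the two-user Gaussian Interference Channel (G-IC) with one oblivious receiver. They showed that, in the symmetric case, inputs with a discrete component come within about 3.34 bits per user of the classical capacity region.

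Later work supports the view that codebook knowledge is worth little. With two oblivious receivers, the gap is constant, or doubly logarithmic outside a small set of gains [4]. With time sharing it is constant for all real two-user channels [5]. A similar result holds for the Gaussian broadcast channel [6]. For $K$ users, Treating Interference as Noise (TIN) is within a constant gap under a weak-interference condition [7], and i.i.d. inputs attain the degrees of freedom of almost every fixed channel matrix [8].

In the other direction, multi-letter coding can strictly improve on the Han–Kobayashi region [9], and Gaussian network capacity was recently shown to be uncomputable in general [10]. To our knowledge, the largest factor that oblivious receivers can lose in a $K$-user G-IC has not been determined.

We determine this factor up to polylogarithmic terms. The difficulty lies in the outer bound. Index coding can beat scheduling by polynomial factors [11]–[13], and such gains carry over to wireless networks [14]. However, oblivious users can also do far better than scheduling, because discrete inputs can align interference within a single symbol. For example, if all cross gains are $2/3$ of the direct gain, binary inputs give every oblivious user a constant rate. The outer bound must therefore cover every input distribution, including very bursty ones.

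Section II gives the channel model. Let $C_\Sigma(\kappa)$ be the sum-capacity when each receiver may know $\kappa$ interfering codebooks. Our main results, stated here for a fixed SNR, are as follows.

1. In Section III, Theorem 1 shows that the rate of a scalar input in additive noise with a Gaussian component is controlled by a single Fourier frequency.

2. In Section IV, Theorems 4 and 5 use this tool to bound $C_\Sigma(\kappa)$ for two families of channels defined by a directed graph. Section V gives achievable schemes for these families.

3. In Section VI, Theorem 10 gives fully connected channels with
$$\Omega\big((\kappa+1)/\log^3K\big)\le C_\Sigma(\kappa)\le O\big((\kappa+1)\log^5K\big)\quad\text{for all }\kappa .$$
The worst-case ratio $C_\Sigma(K-1)/C_\Sigma(0)$ thus lies between $\Omega(K/\log^8K)$ and $O(K/\log K)$.

4. For each fixed integer $r\ge3$, Theorem 11 gives channels in which every user has a constant rate under full codebook knowledge, while $C_\Sigma(0)\le K^{1/(r-1)+o(1)}$.

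5. Theorem 12 shows that, on a suitable topology, a loss by a factor of $K/\mathrm{polylog}\,K$ occurs for most values of the cross gains in an interval.

The achievable schemes and the graphs are built from known ideas, which are credited where they are used. Section VII concludes the paper, and the graph constructions are in the Appendix.

## II. Channel Model

### A. Notation

- $\log$ is in base 2, $\ln$ is the natural logarithm, and $[a:b]$ is the set of integers from $a$ to $b$.
- $A\lesssim B$ means $A\le cB$ for an absolute constant $c$.
- $\|\theta\|$ is the distance from $\theta\in\mathbb R$ to the nearest integer. It is subadditive, and
$$8\|\theta\|^2\le 1-\cos 2\pi\theta\le 2\pi^2\|\theta\|^2. \tag{1}$$
- For $K\ge2$ and $\mathsf{SNR}>0$ we let
$$M_0:=\mathrm e^{10}+K(1+\mathsf{SNR}),\qquad \Lambda:=\ln M_0,\qquad R_0:=\frac{\min(1,\mathsf{SNR})}{100}.$$
- *Turán's theorem* refers to the fact that a graph with $m$ vertices and at most $dm$ edges has an independent set of size at least $m/(2d+1)$.

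### B. The G-IC with Partial Codebook Knowledge

We consider the real-valued channel
$$Y_i=g\Big(3X_i+\sum_{j\ne i}a_{ij}X_j\Big)+Z_i,\qquad g:=\frac{\sqrt{\mathsf{SNR}}}{3},\quad i\in[1:K]. \tag{2}$$
The noises are i.i.d. $\mathcal N(0,1)$. The gains $a_{ij}$ are constant and known to all nodes.

Codebook knowledge is modeled as in [1]–[3]. All nodes know a time-sharing sequence $Q^n$, which may have any distribution. Transmitter $j$ has a codebook index $F_j$, and these indices are independent given $Q^n$. The messages $W_j$ are uniform, and are independent of each other and of $(Q^n,F_1,\dots,F_K)$. The codeword $X_j^n$ is a function of $(W_j,F_j,Q^n)$ and satisfies $\frac1n\sum_t\mathbb E[X_{jt}^2]\le1$.

A *knowledge pattern* assigns to receiver $i$ a set $\mathcal K_i\subseteq[1:K]\setminus\{i\}$. The receiver decodes $W_i$ from $(Y_i^n,Q^n,F_i,F_{\mathcal K_i})$. Let $\mathcal U_i$ be the set of its remaining interferers. Whenever $j\in\mathcal U_i$ for some $i$, the model requires
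$$P_{X_j^n|Q^n=q^n}=\prod_{t=1}^nP_{X_j|Q=q_t}. \tag{3}$$

Rates are achievable if the average error probability vanishes. We define $C_\Sigma(\kappa)$ as the supremum of the achievable sum-rates over all patterns with $|\mathcal K_i|\le\kappa$ for every $i$. Thus $C_\Sigma(0)$ is the oblivious sum-capacity, and $C_\Sigma(K-1)$ is the classical one.

The single-user bounds, together with time division among i.i.d. Gaussian codebooks, give for every channel (2)
$$\frac{C_\Sigma(K-1)}{C_\Sigma(0)}\le\frac{K\log(1+\mathsf{SNR})}{\log(1+K\,\mathsf{SNR})}. \tag{4}$$

### C. Channels Defined by a Graph

Let $G$ be a loopless directed graph on $[1:K]$, with arcs written $j\to i$. We associate two channels with $G$.

- The *integer channel* has $a_{ij}=1$ if $j\to i$, and $a_{ij}=2$ otherwise.
- The *random channel* has independent gains $a_{ij}$, uniform on $[1,2]$, if $j\to i$, and $a_{ij}=0$ otherwise.

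A matrix $(m_{ij})_{i,j\in T}$ over a field *fits $G$ on $T$* if its diagonal entries are nonzero and $m_{ij}=0$ whenever $j\to i$. Let $\alpha(G)$ be the largest size of an independent set, that is, a set containing no arc. Let $\alpha_\rho(G)$ be the largest size of a set on which $G$ is fitted by a matrix over $\mathbb F_2$ of rank at most $\rho$.

Such a matrix has at most $2^\rho$ distinct columns. If columns $i$ and $j$ are equal, then $m_{ij}=m_{ji}=1$, so no arc joins $i$ and $j$. Hence
$$\alpha_\rho(G)\le2^\rho\alpha(G). \tag{5}$$

## III. Arbitrary Inputs: Main Tool

The next theorem says that a positive rate requires a frequency that the interference does not erase and that the intended input does affect.

**Theorem 1.** *Let $X,V,Z$ be independent real random variables with $Z\sim\mathcal N(0,1)$. Let $M\ge\mathrm e^{10}$ satisfy $\mathbb E(X+V+Z)^2\le M$, and write $\chi_U(k):=\mathbb E\,\mathrm e^{2\pi\mathrm ikU/M}$. Then there is an integer $k$ with*
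$$|k|\le M^2,\qquad|\chi_V(k)|\ge M^{-2}, \tag{6}$$
*such that*
$$I(X;X+V+Z)\lesssim(\ln M)^2\big(1-|\chi_X(k)|^2\big)+\frac{\ln M}{M}.$$

*Proof of Theorem 1.* We work in nats. Put $N:=V+Z$, $Y:=X+N$ and $\psi(k):=1-|\chi_X(k)|^2\in[0,1]$. The set $\Omega$ of integers satisfying (6) is finite and symmetric, and it contains $0$. Let $\eta:=\max_{k\in\Omega}\psi(k)$. For a random variable $U$, write $\bar U$ for $U/M$ modulo 1.

*Step 1: reduction to the circle.* Let $J$ be the integer nearest to $Y/M$. Then $|J|\le4(Y/M)^2$, so $\mathbb E|J|\le4/M$. Gibbs' inequality, applied with the distribution proportional to $M^{-|j|}$, gives
$$H(J)\le\ln\frac{M+1}{M-1}+\frac{4\ln M}{M}\lesssim\frac{\ln M}{M}.$$
Let $D:=X-X'$, where $X'$ is an independent copy of $X$. The pair $(\bar Y,J)$ determines $Y$, and adding an independent variable does not decrease differential entropy on the circle. Therefore
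$$I(X;Y)\le h(\bar X+\bar N)-h(\bar N)+H(J)\le h(\bar N+\bar D)-h(\bar N)+H(J). \tag{7}$$

*Step 2: a bounded test function.* The density $p$ of $\bar N$ has Fourier coefficients with $|\hat p(k)|=|\chi_V(k)|\,\mathrm e^{-2\pi^2k^2/M^2}$. The Gaussian factors sum to at most $1+M/\sqrt{2\pi}\le M$, and those with $|k|>M^2$ sum to at most $1/M$. Hence
$$\sum_k|\hat p(k)|\le M,\qquad\sum_{k\notin\Omega}|\hat p(k)|\le\frac2M. \tag{8}$$
In particular $p\le M$. The function
$$f:=-\ln\frac{p+1/M}{1+1/M}$$
thus satisfies $|f|\le2\ln M$. Since $\mathrm e^{-f}$ is a probability density, $h(\bar N+\bar D)\le\mathbb Ef(\bar N+\bar D)$. Also $h(\bar N)\ge\mathbb Ef(\bar N)-1/M$. Consequently
$$h(\bar N+\bar D)-h(\bar N)\le\mathbb Ef(\bar N+\bar D)-\mathbb Ef(\bar N)+\frac1M. \tag{9}$$

*Step 3: polynomial approximation.* Let $S_t$ be the sum of a Poisson$(t)$ number of independent copies of $\bar D$, and put $\Psi(t):=\mathbb Ef(\bar N+S_t)$. Then $|\Psi(t)|\le2\ln M$ for all $t\ge0$. Expanding the density of $\bar N+S_t$ in its absolutely convergent Fourier series gives
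$$\Psi(t)=\sum_kc_k\mathrm e^{-t\psi(k)},\qquad|c_k|\le2|\hat p(k)|\ln M,$$
and
$$\Psi'(0)=-\sum_kc_k\psi(k)=\mathbb Ef(\bar N+\bar D)-\mathbb Ef(\bar N). \tag{10}$$
Let $\Psi_\Omega$ be the real function obtained by keeping only the terms with $k\in\Omega$. By (8), both $\sup_{t\ge0}|\Psi(t)-\Psi_\Omega(t)|$ and $|\Psi'(0)-\Psi'_\Omega(0)|$ are at most $4(\ln M)/M$.

If $\eta=0$, then $\Psi'_\Omega(0)=0$. Otherwise let $d:=\lceil\ln M\rceil$, and let $P$ be the Taylor polynomial of $\Psi_\Omega$ of degree $d$ at $0$. For $0\le t\le t_0:=d/(\mathrm e^2\eta)$,
$$|\Psi_\Omega(t)-P(t)|\le2M\ln M\,\frac{(\eta t)^{d+1}}{(d+1)!}\le2M\,\mathrm e^{-(d+1)}\ln M\le2\ln M.$$
So $|P|\le5\ln M$ on $[0,t_0]$.

Markov's polynomial inequality [15] states that a real polynomial of degree at most $d$ satisfies $|P'|\le(2d^2/t_0)\max_{[0,t_0]}|P|$ on $[0,t_0]$. Hence
$$|\Psi'_\Omega(0)|=|P'(0)|\le10\,\mathrm e^2d\,\eta\ln M\lesssim\eta(\ln M)^2.$$
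Combining this with (7), (9) and (10), and taking $k\in\Omega$ with $\psi(k)=\eta$, proves the theorem. ∎

*Remark 1.* The use of Markov's inequality to bound a derivative from a range bound is borrowed from the polynomial method [16].

## IV. Outer Bounds

### A. Reduction to a Problem about Frequencies

Fix a knowledge pattern with $|\mathcal K_i|\le\kappa$ for all $i$. For independent scalar inputs with finite second moments, define
$$\tilde Y_i:=g\Big(3X_i+\sum_{j\in\mathcal U_i}a_{ij}X_j\Big)+Z_i,\qquad M:=\mathrm e^{10}+K+\mathsf{SNR}\sum_j\mathbb EX_j^2. \tag{11}$$

**Proposition 2.** *Let $B$ be concave and nondecreasing on $[\mathrm e^{10},\infty)$. If $\sum_iI(X_i;\tilde Y_i)\le B(M)$ for all such inputs, then every sum-rate achievable with this pattern is at most $B(M_0)$.*

*Proof of Proposition 2.* For some $\epsilon_n\to0$,
$$
\begin{aligned}
n(R_i-\epsilon_n)&\overset{a)}{\le}I(W_i;Y_i^n\mid Q^n,F_i,F_{\mathcal K_i},W_{\mathcal K_i})\\
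&\overset{b)}{=}I(W_i;\tilde Y_i^n\mid Q^n,F_i)\\
&\overset{c)}{\le}I(X_i^n;\tilde Y_i^n\mid Q^n)\\
&\overset{d)}{\le}\sum_{t=1}^nI(X_{it};\tilde Y_{it}\mid Q^n).
\end{aligned}
$$
Step a) is Fano's inequality with $W_{\mathcal K_i}$ as side information. Step b) subtracts the known codewords and uses the independence of the users given $Q^n$. Step c) is data processing. Step d) holds because, by (3), the remaining interference is memoryless given $Q^n$.

Now sum over $i$ and apply the hypothesis for each $t$ and each value of $Q^n$. By the power constraints, the resulting values of $M$ have average at most $M_0$. Jensen's inequality completes the proof. ∎

We apply Proposition 2 to positive combinations of the functions $B(M)=M^\theta(\ln M)^a$ with $0\le\theta\le1/2$ and $0\le a\le5$. These are concave on $[\mathrm e^{10},\infty)$. Indeed, $y:=\theta+a/\ln M$ lies in $[0,1]$, and $M^2B''/B=y^2-y-a/(\ln M)^2\le0$.

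Given $M$, put $b:=\ln M+\kappa$. For $\mathbf k\in\mathbb Z^K$ and $\mathbf x\in\mathbb R^K$, define
$$T(\mathbf k,\mathbf x):=\Big\{i:\sum_{j\ne i}\|a_{ij}k_ix_j\|^2\le b\Big\},\qquad\Phi(\mathbf k,\mathbf x):=\sum_{i\in T(\mathbf k,\mathbf x)}\|k_ix_i\|^2. \tag{12}$$

**Proposition 3.** *Suppose that all $|a_{ij}|\le3$. For any inputs as in (11), there are an integer vector $\mathbf k$ with $|k_i|\le M^2$ and a random vector $\mathbf x$ with $\mathbb E\sum_jx_j^2\le1$ such that*
$$\sum_iI(X_i;\tilde Y_i)\lesssim(\ln M)^2\big(1+\mathbb E\,\Phi(\mathbf k,\mathbf x)\big).$$

*Proof of Proposition 3.* Center the inputs, keeping $M$ unchanged. This affects no mutual information and ensures $\mathbb E\tilde Y_i^2\le M$. Let $k_i$ be the frequency given by Theorem 1 for $X=3gX_i$ and $V=g\sum_{j\in\mathcal U_i}a_{ij}X_j$.

We symmetrize as in Halász's method [17]. Put $x_j:=g(X_j-X_j')/M$, where the $X_j'$ are independent copies of the inputs. Then $\mathbb E\sum_jx_j^2\le1$, and for every real $a$,
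$$1-|\chi_{agX_j}(k)|^2=\mathbb E[1-\cos2\pi akx_j].$$
Theorem 1, (1) and $K\le M$ give
$$\sum_iI(X_i;\tilde Y_i)\lesssim(\ln M)^2\sum_i\mathbb E\|k_ix_i\|^2+\ln M. \tag{13}$$
Next, (1), (6) and the inequality $1-y\le-\ln y$ give
$$8\sum_{j\in\mathcal U_i}\mathbb E\|a_{ij}k_ix_j\|^2\le-\ln|\chi_V(k_i)|^2\le4\ln M.$$
Each $j\in\mathcal K_i$ contributes at most $1/4$ to the sum that defines $T$ in (12). That sum therefore has mean at most $b/2$, and so $i\in T(\mathbf k,\mathbf x)$ with probability at least $1/2$.

This event does not involve $x_i$, so it is independent of $x_i$. Hence $\sum_i\mathbb E\|k_ix_i\|^2\le2\,\mathbb E\Phi$, and the claim follows from (13). ∎

### B. The Integer Channel

The next theorem shows that memoryless inputs can do little more than imitate a short binary linear index code.

**Theorem 4.** *For every graph $G$, every $\mathsf{SNR}$, every $\kappa$ and every integer $\rho\ge8$, the integer channel of $G$ satisfies*
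$$C_\Sigma(\kappa)\lesssim(\kappa+1)\big(\Lambda^3\alpha_\rho(G)+\Lambda^5M_0^{4/\rho}\big).$$

*Proof of Theorem 4.* Note that $b\le(\kappa+1)\ln M$. By Propositions 2 and 3, it suffices to prove
$$\Phi(\mathbf k,\mathbf x)\lesssim b\,\big(\alpha_\rho(G)+(\ln M)^2M^{4/\rho}\big) \tag{14}$$
for every $\mathbf x\in\mathbb R^K$ and every integer vector $\mathbf k$ with $|k_i|\le M^2$.

Write $T:=T(\mathbf k,\mathbf x)$. Every cross gain is 1 or 2, so each $i\in T$ satisfies
$$\sum_{j=1}^K\|2k_ix_j\|^2\le4b+\tfrac14\le5b. \tag{15}$$

*Step 1: a short basis of frequencies.* We use a dissociated set, as in [18]. Choose a maximal family $\ell_1,\dots,\ell_t$ among the $k_i$, $i\in T$, that has no nontrivial vanishing combination with coefficients in $\{0,\pm1\}$. Its subset sums are distinct, so $2^t\le tM^2+1$ and $t\lesssim\ln M$. By maximality, every $i\in T$ has a representation
$$k_i=\sum_{s=1}^t\varepsilon_{is}\ell_s,\qquad\varepsilon_{is}\in\{0,\pm1\}.$$

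For each user $j$, write
$$\ell_sx_j\equiv\frac{c_{js}}2+e_{js}\pmod 1,\qquad c_{js}\in\{0,1\},\quad|e_{js}|=\tfrac12\|2\ell_sx_j\|,$$
and put $\delta_j:=\sum_s|e_{js}|$. By the Cauchy–Schwarz inequality and (15),
$$\sum_j\delta_j^2\le\tfrac54t^2b. \tag{16}$$
Let $L:=\lceil2M^{2/\rho}\rceil$, and call user $j$ *clean* if $\delta_j<1/(4L)$. By (16), at most $20L^2t^2b$ users are not clean. Their contribution to $\Phi$ is $\lesssim b(\ln M)^2M^{4/\rho}$.

*Step 2: the parity vectors have low rank.* We claim that the vectors $c_j=(c_{js})_s\in\mathbb F_2^t$ of the clean users span a space of dimension at most $\rho$.

Suppose not. Then there is a set $\mathcal S$ of $\rho+1$ coordinates such that the restrictions of these vectors to $\mathcal S$ span $\mathbb F_2^{\mathcal S}$. The sums $\sum_{s\in\mathcal S}n_s\ell_s$ with $n_s\in[0:L]$ take at most $(\rho+1)LM^2+1$ values. This is less than $(L+1)^{\rho+1}$, because $(L+1)^\rho\ge2^\rho M^2\ge(\rho+1)M^2$.

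Two of these sums therefore coincide, as in Siegel's lemma. We obtain integers $n_s$, not all zero, with
$$|n_s|\le L,\qquad\sum_{s\in\mathcal S}n_s\ell_s=0.$$
After dividing by their greatest common divisor, some $n_s$ is odd. Multiplying the relation by $x_j$ gives
$$\tfrac12\sum_{s\in\mathcal S}n_sc_{js}+\sum_{s\in\mathcal S}n_se_{js}\equiv0\pmod1.$$
For clean $j$, the second sum has modulus less than $1/4$, so $\sum_{s\in\mathcal S}n_sc_{js}$ is even. A nonzero linear functional thus vanishes on a spanning set of $\mathbb F_2^{\mathcal S}$, which is a contradiction.

*Step 3: extraction of an index code.* For clean $i,j\in T$, put $m_{ij}:=\sum_s\varepsilon_{is}c_{js}\bmod2$. By Step 2, this matrix has rank at most $\rho$ over $\mathbb F_2$. Moreover,
$$\|k_ix_j-m_{ij}/2\|\le\delta_j<\tfrac14. \tag{17}$$
By (16) and (17), the clean users in $T$ with $m_{ii}=0$ contribute at most $\frac54t^2b$ to $\Phi$.

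Let $T'$ be the set of clean users in $T$ with $m_{ii}=1$. Call an arc $j\to i$ inside $T'$ *bad* if $m_{ij}=1$. A bad arc has $a_{ij}=1$ and, by (17), $\|k_ix_j\|\ge1/4$. By the definition of $T$, at most $16b$ bad arcs enter any user.

Turán's theorem gives a subset of $T'$ of size at least $|T'|/(32b+1)$ that contains no bad arc. The matrix $(m_{ij})$ fits $G$ on this subset. Hence $|T'|\le(32b+1)\alpha_\rho(G)$.

Each user of $T'$ contributes at most $1/4$ to $\Phi$. Adding the three contributions proves (14). ∎

### C. The Random Channel

**Theorem 5.** *For every graph $G$, with probability at least $1-1/K$ over the gains, the random channel of $G$ satisfies*
$$C_\Sigma(\kappa)\lesssim(\kappa+1)\Lambda^5\alpha(G)$$
*simultaneously for all $\mathsf{SNR}$ and all $\kappa$.*

*Proof of Theorem 5.* Let $\gamma:=1/2000$. If $a$ is uniform on $[1,2]$ and $|y|\ge1/32$, then
$$\mathbb P[\|ay\|<\gamma]\le2\gamma\,\frac{|y|+1}{|y|}\le66\gamma\le(2\mathrm e)^{-2}.$$

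*Step 1: a property of the gains.* A *configuration* consists of the following:

- an integer $N\ge\max(K,9)$;
- a set of $m\ge1$ users that contains $A\ge10m\ln N$ arcs;
- integers $k_i,n_i\in[-N:N]$ for these users, with $|k_in_j/N|\ge1/32$ for all pairs $i,j$ of them.

For a fixed configuration, the probability that more than half of its arcs $j\to i$ satisfy $\|a_{ij}k_in_j/N\|<\gamma$ is at most $2^A(2\mathrm e)^{-A}\le N^{-10m}$. For given $N$ and $m$, there are at most $(K(2N+1)^2)^m\le N^{4m}$ configurations. The probability that this happens for some configuration is thus at most $\sum_N\sum_mN^{-6m}\le1/K$. Fix gains for which it happens for none.

*Step 2: bounding $\Phi$.* Let $|k_i|\le M^2$ for all $i$. The users with $k_i=0$ or $|x_i|<M^{-3}$ contribute at most 1 to $\Phi$. Those with $|x_i|>1$ contribute at most $\sum_jx_j^2$.

Partition the other users of $T(\mathbf k,\mathbf x)$ into $\lesssim(\ln M)^2$ classes, according to the dyadic ranges of $|k_i|$ and $|x_i|$. Consider a class with $m$ users that contains $A$ arcs. There is a $\theta>0$ such that $\theta\le|k_ix_j|\le4\theta$ for all $i,j$ in the class. By (12),
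$$\sum_{j\to i\text{ in the class}}\|a_{ij}k_ix_j\|^2\le bm. \tag{18}$$

If $\theta\le1/16$, every term of (18) is at least $\theta^2$. Turán's theorem then gives $m\le(2b/\theta^2+1)\alpha(G)$. The class contributes at most $16\theta^2m\lesssim b\,\alpha(G)$ to $\Phi$.

If $\theta>1/16$, let $N:=\lceil M^3\rceil$, and let $n_j$ be the integer nearest to $Nx_j$. Replacing $x_j$ by $n_j/N$ changes $a_{ij}k_ix_j$ by at most $1/M\le\gamma/2$, and we have $|k_in_j/N|\ge1/32$. By Step 1, either $A<10m\ln N$, or at least half of the terms of (18) are at least $\gamma^2/4$. In both cases $A\lesssim bm$. Turán's theorem gives $m\lesssim b\,\alpha(G)$, so the class again contributes $\lesssim b\,\alpha(G)$.

Altogether, $\Phi\lesssim b(\ln M)^2\alpha(G)+\sum_jx_j^2$. Propositions 3 and 2 complete the proof. ∎

## V. Achievable Rates

### A. Achievable Scheme I

The first scheme combines a linear index code [11] with binary compute-and-forward [19].

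**Proposition 6.** *Suppose that $G$ is fitted on $T$ by a matrix of rank at most $r$ over a finite field $\mathbb F_q$ of characteristic 2. Suppose also that each receiver $i\in T$ knows the codebook of every $j\in T$ with $j\to i$. Then, in the integer channel of $G$, all users in $T$ simultaneously achieve the rate $R_0/r$. The inputs satisfy (3), and every codeword meets the power constraint.*

*Proof of Proposition 6.* Write the matrix as $m_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb F_q^r$. Users outside $T$ are silent. The others transmit in the first $n':=\lfloor\tau n\rfloor$ slots, where $\tau:=\min(1,\mathsf{SNR}/9)$. The sequence $Q^n$ marks these slots.

User $j$ maps its message $w_j\in\mathbb F_q^\nu$ to
$$v_j\otimes w_j:=(v_{j1}w_j,\dots,v_{jr}w_j),$$
which we regard as a binary vector of length $r\nu\log q$. It applies a binary linear encoder $\mathcal E$ of length $n'$, common to all users. It then adds its codebook index $F_j$, which is uniform on $\mathbb F_2^{n'}$:
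$$B_j:=\mathcal E(v_j\otimes w_j)+F_j,\qquad X_{jt}:=\tau^{-1/2}(2B_{jt}-1).$$
The symbols in the active slots are i.i.d. and equiprobable. So (3) and the power constraint hold.

After scaling and shifting its output, receiver $i$ observes
$$3B_{it}+\sum_{j\in T\setminus\{i\}}a_{ij}B_{jt}+\frac{\sqrt\tau}{2g}Z_{it}.$$
It rounds to the nearest integer and reduces modulo 2, which removes the interferers with gain 2. It then subtracts $F_i$ and the indices $F_j$ of the users $j\in T$ with $j\to i$. What remains is $\mathcal E(\sigma_i)$ observed through a binary symmetric channel, where
$$\sigma_i:=v_i\otimes w_i+\sum_{j\in T,\ j\to i}v_j\otimes w_j.$$

Since $g/\sqrt\tau\ge1$, the crossover probability is at most $\mathbb P[|Z|\ge1]<0.32$. The capacity of this binary channel therefore exceeds $0.095$. Linear codes achieve it, with an error probability that does not depend on the transmitted codeword [20]. So the receiver can recover $\sigma_i=(\sigma_{i1},\dots,\sigma_{ir})$.

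Finally, $\sum_lu_{il}\sigma_{il}=m_{ii}w_i$, which determines $w_i$. Each user achieves the rate $0.095\,\tau/r\ge R_0/r$. ∎

### B. Achievable Scheme II

The second scheme is topological interference alignment [14]. It does not depend on the values of the cross gains.

**Proposition 7.** *Suppose that there are sets $\mathcal S_i\subseteq[1:r]$ of size $w$ and vectors $v_j\in\{\pm1\}^r$ such that $v_j=+1$ on $\mathcal S_j$ and $\sum_{l\in\mathcal S_i}v_{jl}=0$ whenever $j\to i$. Then every channel (2) whose nonzero cross gains lie on the arcs of $G$ satisfies*
$$C_\Sigma(K-1)\ge\frac K{2r}\log(1+w\,\mathsf{SNR}).$$

*Proof of Proposition 7.* Transmitter $j$ sends each symbol $\xi$ of a point-to-point code as the block $\xi v_j$. Receiver $i$ adds its outputs over the positions in $\mathcal S_i$. All interference cancels. This leaves one use of a Gaussian channel with signal-to-noise ratio $w\,\mathsf{SNR}$ for every $r$ channel uses. ∎

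## VI. Large Network Performance

We need graphs for which the outer bounds are small and the achievable rates are large.

**Proposition 8.** *Let $K\ge2$ and $\lambda:=\lceil\log K\rceil$. There are graphs on $[1:K]$ of each of the following kinds.*

*(a) For any integer $\rho\ge1$ and $s:=4\rho(2\rho+\lambda)$, a graph with $\alpha_\rho(G)<s$ that is fitted on $[1:K]$ by a matrix over $\mathbb F_2$ of rank at most $s\lambda$.*

*(b) For any integer $r\ge3$, a graph with $\alpha(G)\lesssim r^2\lambda^2K^{1/(r-1)}$ that is fitted on $[1:K]$ by a matrix of rank at most $r$ over a finite field of characteristic 2.*

*(c) A graph with $\alpha(G)\lesssim\lambda^4$ that satisfies the hypothesis of Proposition 7 with $r=w^2$ and $1\le w\lesssim\lambda^6$.*

The proof is in the Appendix. Before using these graphs, we note that at fixed SNR the oblivious sum-capacity of every integer channel is determined up to a factor $K^{o(1)}$.

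**Corollary 9.** *For every graph $G$, the integer channel satisfies*
$$C_\Sigma(0)\ge R_0\,\alpha(G),\qquad C_\Sigma(\kappa)\lesssim(\kappa+1)\,\alpha(G)\,\mathrm e^{3\sqrt\Lambda}.$$

*Proof of Corollary 9.* The all-ones matrix fits $G$ on an independent set. On such a set, Proposition 6 requires no knowledge of interfering codebooks, which gives the lower bound.

For the upper bound, apply Theorem 4 and (5) with $\rho:=\lceil4\sqrt\Lambda\rceil$. Then $2^\rho\le2\mathrm e^{2.8\sqrt\Lambda}$ and $M_0^{4/\rho}\le\mathrm e^{\sqrt\Lambda}$, while $\Lambda^5\lesssim\mathrm e^{0.2\sqrt\Lambda}$. ∎

We now prove the main result.

**Theorem 10.** *For every $K\ge2$ and $\mathsf{SNR}>0$, there is a channel (2) with all $a_{ij}\in\{1,2\}$ such that, for every $\kappa\in[0:K-1]$,*
$$\frac{\min(1,\mathsf{SNR})}{\Lambda^3}\,(\kappa+1)\ \lesssim\ C_\Sigma(\kappa)\ \lesssim\ \Lambda^5\,(\kappa+1).$$
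*Consequently, with the supremum taken over all real cross gains,*
$$\frac{\min(1,\mathsf{SNR})\,K}{\Lambda^8}\ \lesssim\ \sup_{(a_{ij})}\frac{C_\Sigma(K-1)}{C_\Sigma(0)}\ \le\ \frac{K\log(1+\mathsf{SNR})}{\log(1+K\,\mathsf{SNR})}.$$

*Proof of Theorem 10.* Take the integer channel of the graph in Proposition 8(a), with $\rho:=\lceil\Lambda\rceil$. Since $\lambda\lesssim\Lambda$, we have $\alpha_\rho(G)\lesssim\Lambda^2$. Also $M_0^{4/\rho}\le\mathrm e^4$. Theorem 4 gives the upper bound on $C_\Sigma(\kappa)$.

For the lower bound, choose any $\kappa+1$ users and give their receivers each other's codebooks. The graph is fitted on this set by a matrix of rank $\lesssim\Lambda^3$, so Proposition 6 applies.

The last statement follows from the cases $\kappa=0$ and $\kappa=K-1$, together with (4). ∎

Lack of codebook knowledge can also destroy linear scaling.

**Theorem 11.** *For every $K\ge2$ and every integer $r\ge3$, there are gains $a_{ij}\in\{1,2\}$ with the following properties at every $\mathsf{SNR}>0$. With full codebook knowledge, all users simultaneously achieve the rate $\min(1,\mathsf{SNR})/(100r)$. On the other hand, for every $\kappa$,*
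$$C_\Sigma(\kappa)\lesssim r^2(\kappa+1)\,K^{1/(r-1)}\,\mathrm e^{4\sqrt\Lambda}.$$
*In particular, for fixed $\mathsf{SNR}$ and $\epsilon>0$, there are channels with $C_\Sigma(K-1)=\Theta(K)$ and $C_\Sigma(0)=O(K^\epsilon)$.*

*Proof of Theorem 11.* Apply Proposition 6 and Corollary 9 to the graph in Proposition 8(b), and use $\lambda^2\lesssim\mathrm e^{\sqrt\Lambda}$. For the last claim, fix $r$ with $1/(r-1)<\epsilon$. ∎

*Remark 2.* The codes that achieve the lower bounds in Theorems 10 and 11 satisfy (3). Both theorems therefore remain true if the transmitters must obey (3) even under full codebook knowledge. The loss is caused entirely by withholding the codebook indices from the receivers.

The last result shows that the loss does not require rational gains.

**Theorem 12.** *For every $K\ge2$, there is a graph whose random channel satisfies the following with probability at least $1-1/K$. For all $\mathsf{SNR}>0$ and all $\kappa$,*
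$$C_\Sigma(K-1)\gtrsim\frac{\min(1,\mathsf{SNR})\,K}{\Lambda^{12}},\qquad C_\Sigma(\kappa)\lesssim\Lambda^9(\kappa+1).$$

*Proof of Theorem 12.* Apply Proposition 7 and Theorem 5 to the graph in Proposition 8(c). ∎

*Remark 3.* For $\kappa=0$, our proofs bound the single-letter TIN sum-rate $\sum_iI(X_i;Y_i\mid Q)$, optimized over all input distributions and all power control. The ratio in Theorem 10 remains $K^{1-o(1)}$ whenever $1\le\mathsf{SNR}\le\exp(K^{o(1)})$. This is consistent with [8], where the channel is fixed and the SNR tends to infinity.

## VII. Conclusion

For two users, discrete inputs replace codebook knowledge at the cost of a constant gap. We showed that for $K$ users, at any fixed SNR, the best memoryless inputs can fall short of the sum-capacity by a factor of $K/\mathrm{polylog}\,K$. Up to polylogarithmic factors, this is the largest possible loss. In the same channels, and to the same accuracy, the sum-capacity is proportional to the number of codebooks that each receiver knows.

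These are worst-case, asymptotic results. The graphs are obtained by the probabilistic method, and the bounds separate only for very large $K$.

Three questions remain open. The first is the correct power of $\log K$ in the worst-case ratio, which we place between 1 and 8. The second is whether a linear classical sum-capacity forces the oblivious sum-capacity to grow as a power of $K$. The third is how large the loss can be when the gains come from a geometric propagation model.

## Appendix: Proof of Proposition 8

### A. Part (a)

We apply the rank-versus-sparsity count used for the minrank of random graphs [12], [21] to a graph with limited independence.

Choose distinct $\xi_1,\dots,\xi_K\in\mathbb F_{2^\lambda}$, and regard $u_i:=(1,\xi_i,\dots,\xi_i^{s-1})$ as a vector in $\mathbb F_2^{s\lambda}$. By the Vandermonde determinant, any $s$ or fewer of these vectors are linearly independent.

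Choose the $v_j\in\mathbb F_2^{s\lambda}$ independently and uniformly, subject to $\langle u_j,v_j\rangle=1$. Put $j\to i$ if and only if $\langle u_i,v_j\rangle=0$. The matrix $(\langle u_i,v_j\rangle)$ fits $G$ and has rank at most $s\lambda$. Within any set of $s$ users, the arcs are independent and each has probability $1/2$.

If $s>K$, there is nothing more to prove. Otherwise, consider a binary $s\times s$ matrix with unit diagonal and rank at most $\rho$. It has no principal identity submatrix of size $\rho+1$. By Turán's theorem, it therefore has at least
$$\frac s2\Big(\frac s\rho-1\Big)\ge\frac{s^2}{4\rho}$$
nonzero off-diagonal entries. So it fits $G$ on a given set of $s$ users with probability at most $2^{-s^2/(4\rho)}$.

There are at most $2^{2\rho s}$ such matrices and fewer than $2^{\lambda s}$ such sets. Since $s^2/(4\rho)=2\rho s+\lambda s$, the probability that $\alpha_\rho(G)\ge s$ is less than one. ∎

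### B. Part (b)

We sample a graph on pairs of vectors, of the kind introduced by Peeters [22], and count its independent sets by the method of Alon and Rödl [23]. Similar sampling arguments are used for off-diagonal Ramsey numbers by Mubayi and Verstraete [24] and, as we recall, in recent work of Bradač. We claim no novelty for this part.

Let $q$ be the smallest power of 2 with $q^{r-1}\ge K$, so that $q\le2K^{1/(r-1)}$. Let $\mathcal P$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_q^r$, and put $N:=|\mathcal P|$. Then $\max(K,7)\le N\le2^rK$.

Choose the pairs $(u_i,v_i)$ independently and uniformly from $\mathbb F_q^r\times\mathcal P$, conditioned on $\langle u_i,v_i\rangle\ne0$. The conditioning event has probability at least $1/2$. Put $j\to i$ if and only if $\langle u_i,v_j\rangle=0$. The matrix of inner products fits $G$ and has rank at most $r$.

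For a nonempty $\mathcal B\subseteq\mathcal P$, call $u$ *poor for $\mathcal B$* if it is orthogonal to fewer than $|\mathcal B|/(2q)$ elements of $\mathcal B$. For uniform $u$, the events $\langle u,v\rangle=0$, $v\in\mathcal B$, are pairwise independent and have probability $1/q$. By Chebyshev's inequality, $u$ is poor with probability at most $4q/|\mathcal B|$. Hence
$$\mathbb P[u_i\text{ is poor for }\mathcal B\text{ and }v_i\in\mathcal B]\le2\cdot\frac{4q}{|\mathcal B|}\cdot\frac{|\mathcal B|}N=\frac{8q}N. \tag{19}$$

Put $m_0:=\lceil2q\ln N\rceil$ and $m:=50m_0\lceil\ln N\rceil$. Fix users $i_1<\dots<i_m$ and reveal their pairs in order. Define $\mathcal B_0:=\mathcal P$ and
$$\mathcal B_l:=\{v\in\mathcal B_{l-1}:\langle u_{i_l},v\rangle\ne0\}.$$
If these users form an independent set, then $v_{i_l}\in\mathcal B_l$ for every $l$. In particular, $\mathcal B_m$ is nonempty.

Each step at which $u_{i_l}$ is not poor for $\mathcal B_{l-1}$ multiplies the size of the set by at most $1-1/(2q)$. There are thus at most $m_0$ such steps. At every other step, the event in (19) occurs with $\mathcal B=\mathcal B_{l-1}$. So the chosen users are independent with probability at most $2^m(8q/N)^{m-m_0}$.

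Since $m\ge16\mathrm e^2q$, the expected number of independent sets of size $m$ is at most
$$\Big(\frac{\mathrm eN}m\Big)^m2^m\Big(\frac{8q}N\Big)^{m-m_0}\le\Big(\frac{16\mathrm eq}m\Big)^mN^{m_0}\le\mathrm e^{-m}N^{m_0}<1.$$
Some choice of the pairs therefore gives $\alpha(G)<m\lesssim r^2\lambda^2K^{1/(r-1)}$. ∎

### C. Part (c)

Let $s:=c_1\lambda^4$, where $c_1$ is a sufficiently large absolute integer. Let $w$ be the power of 2 with $8s\lambda^2\le w<16s\lambda^2$, and identify $[1:w^2]$ with $\mathbb F_w^2$. As in the designs of [25], let $\mathcal S_1,\dots,\mathcal S_K$ be the graphs of distinct polynomials of degree less than $\lambda$. These sets have size $w$, and any two share fewer than $\lambda$ points.

Independently for each $j$, let $v_j$ equal $+1$ on $\mathcal S_j$ and have independent fair signs elsewhere. Put $j\to i$ if and only if $\sum_{l\in\mathcal S_i}v_{jl}=0$. It remains to show that $\alpha(G)<s$ with positive probability. We may assume $s\le K$.

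Fix a set $T$ of $s$ users and a user $j\in T$. For $i\in T\setminus\{j\}$, call a point of $\mathcal S_i$ *shared* if it lies in the set of another user of $T$, and *private* otherwise. There are at most $s\lambda$ shared points. Let $\sigma_i$ be the sum of $v_j$ over them. Fewer than $\lambda\le\sqrt w$ of its terms are fixed, so Hoeffding's inequality gives
$$\mathbb P[|\sigma_i|>2\sqrt w]\le2\mathrm e^{-w/(2s\lambda)}\le2K^{-4}.$$

Condition on the values of $v_j$ at all shared points, and suppose that every $|\sigma_i|\le2\sqrt w$. The private parts are disjoint from each other and from $\mathcal S_j$, and each has between $w/2$ and $w$ points. Because $w$ is even, the sum over the private part of $\mathcal S_i$ has the same parity as $\sigma_i$. By Stirling's formula, this sum equals $-\sigma_i$ with probability at least $c_0/\sqrt w$, for an absolute $c_0>0$. These events are independent over $i$.

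Since $\sqrt w\le4\lambda\sqrt s$, for large $c_1$ we obtain
$$\mathbb P[\text{no arc goes from }j\text{ into }T]\le2sK^{-4}+\mathrm e^{-c_0(s-1)/\sqrt w}\le2K^{-3}+K^{-2}\le K^{-1}.$$
This event depends only on $v_j$, so $T$ is an independent set with probability at most $K^{-s}$. There are fewer than $K^s$ choices of $T$, which completes the proof. ∎
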